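# AN EXACT WORST-CASE SAMPLING RATE FOR FEEDBACK SYSTEMS WITH GLOBALLY LIPSCHITZ, ASYMPTOTICALLY STABLE ZERO DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Jiang showed that a controllable single-input linear system coupled with Input-to-State Stable (ISS) zero dynamics can be globally stabilized at a constant sampling rate, under a small-gain condition. We determine what is needed when the zero dynamics are instead globally asymptotically stable and globally Lipschitz with constant $L$, which gives only weighted ISS. Suppose that they are driven by an output of relative degree $\rho$ and act back through the control channel with a non-zero, concave, linearly bounded gain $\gamma$. For a positive, continuous, non-decreasing function $N$, every such plant can be globally stabilized with $O(N(t))$ samples and control updates up to time $t$, uniformly in the initial state and the disturbance, if and only if

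$$\int_0^{\infty}e^{Lt}\gamma(e^{Lt})N(t)^{-\rho}\,dt<+\infty .$$

One linear partial state feedback suffices. The lower bound holds even for piecewise constant controls chosen with advance knowledge of the disturbance. We also characterize the weights for which all such zero dynamics are weighted ISS from an additive input.

**Keywords:** Weighted Input-to-State Stability, Small-Gain Theorem, Sampled-Data Control.

## 1. Introduction

The nonlinear small-gain theorem [4], built on the ISS property [10], is a standard tool for controlling systems with unmeasured dynamics (see the survey [3]). Versions that are non-uniform in time were given in [7]. Karafyllis and Jiang [5] extended the theory to systems with a weak semigroup property, in a form that allows the inputs to carry time-dependent weights.

The main application in [5] concerns a linear system with measured state $x$, coupled with a nonlinear system with unmeasured state $z$. It is stabilized by feedback of $x$ with zero order hold and a constant sampling rate (see also [6]). In that application the external input of the $z$-subsystem may be weighted, but the input $x$ may not. Since the small-gain theorem of [5] allows weights inside the loop, one may ask whether this restriction can be removed, and at what cost.

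It is known that asymptotic stability alone gives little global robustness. Sontag and Krichman [11] destabilized a globally asymptotically stable (GAS) system by an integrable input. Teel and Hespanha [13] destabilized globally exponentially stable systems, which are not globally Lipschitz, by decaying exponentials. Sufficient conditions for cascades, in terms of decay and growth rates, are given in [8,12], and shadowing of exponentially small perturbations is studied in [2]. Xue and Guo [14] proved an impossibility theorem for sampled-data control of unknown Lipschitz dynamics, in which the obstruction disappears when the constant sampling period is small. To our knowledge, none of these works determines the exact admissible perturbations for a Lipschitz class, or a required growth of the sampling rate.

The purpose of this work is to settle both questions for GAS vector fields with global Lipschitz constant $L$. We prove the following.

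* A perturbation bounded by $p(t,|z|)$, with $p$ continuous and non-decreasing and concave in its second argument, is harmless for all these vector fields if and only if $\int_0^\infty e^{Lt}p(t,e^{Lt})dt<+\infty$ (Theorem 3.1).
* All of them are weighted ISS from an additive input with weight $\delta$ if and only if $\int_0^\infty e^{Lt}/\delta(t)\,dt<+\infty$ (Corollary 3.3).
* With such zero dynamics, the number of samples and updates needed for the plants of [5] is given by the integral test in the abstract (Theorem 4.1, the main result). For a linear gain, the critical exponential growth rate is $2L/\rho$.
* In particular, the stabilization result of [5] becomes false if a weight is inserted on $x$, even for smooth, autonomous, globally Lipschitz plants with arbitrarily weak coupling (Remark 4.2).

These are worst-case statements over a class of plants. The bound on the number of updates is required to hold for all initial states, as a constant sampling rate does. The sufficiency proofs use two classical devices: a backward Gronwall estimate (cf. [2,12]) and multirate deadbeat control (cf. [1]). The new part is the matching necessity, which rests on one planar construction.

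Section 2 gives the definitions and the Gronwall estimate. Section 3 contains the exact small-gain condition and the construction. Section 4 treats sampled-data control, and Section 5 concludes. Three lemmas are proved in the Appendix.

**Notations**

* $K^+$ is the class of positive continuous functions on $\Re^+$. $\mathcal N$ is the class of continuous non-decreasing functions $\Re^+\to\Re^+$ that vanish at zero. The classes $K_\infty$ and $KL$ have their usual meaning.
* $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. A prime on a vector denotes transposition. Smooth means $C^\infty$.
* Inputs are measurable and locally bounded.
* The constant $L>0$ is fixed, and $I_j:=[j/L,(j+1)/L]$ for $j=0,1,\dots$

## 2. Weighted Input-to-State Stability of Globally Lipschitz Systems

We consider systems of the form

$$\dot z=f(z)+u,\qquad z,u\in\Re^m. \tag{2.1}$$

**Definition 2.1:** *$\mathcal F_L$ is the class of vector fields $f:\Re^m\to\Re^m$, of any dimension $m$, such that $|f(z)-f(\bar z)|\le L|z-\bar z|$ for all $z,\bar z$ and the origin is a GAS equilibrium of $\dot z=f(z)$.*

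For each $f\in\mathcal F_L$ there is $\sigma\in KL$ such that the solutions of $\dot z=f(z)$ satisfy $|z(t)|\le\sigma(|z(0)|,t)$ (see [9]).

**Definition 2.2** ([5])**:** *System (2.1) has the Weighted ISS (WISS) property with weight $\delta\in K^+$ if there exist $\sigma_1\in KL$, $\beta\in K^+$ and $\gamma_1\in\mathcal N$ such that all solutions satisfy, for $t\ge t_0\ge0$,*

$$|z(t)|\le\sigma_1\big(\beta(t_0)|z(t_0)|,t-t_0\big)+\sup_{t_0\le\tau\le t}\gamma_1\big(\delta(\tau)|u(\tau)|\big). \tag{2.2}$$

*The property is uniform (UWISS) if $\beta\equiv1$.*

**Example 2.3:** The scalar field $f(z)=-Lz/(1+z^2)$ belongs to $\mathcal F_L$. System (2.1) is then not ISS, since $u\equiv L$ produces unbounded solutions. However, every scalar $f\in\mathcal F_L$ satisfies $zf(z)\le0$, and hence

$$|z(t)|\le|z(0)|+\int_0^t|u(s)|ds. \tag{2.3}$$

The exponential factors found below therefore require $m\ge2$. ◁

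**Definition 2.4:** *A function $p:\Re^+\to\Re^+$ is **subhomogeneous** if it is non-decreasing and $p(\lambda s)\le\lambda p(s)$ for all $\lambda\ge1$, $s\ge0$.*

Every non-negative, non-decreasing, concave function is subhomogeneous. A subhomogeneous function satisfies

$$\min\{1,\lambda\}\,p(s)\le p(\lambda s)\le(1+\lambda)\,p(s),\qquad\lambda,s\ge0. \tag{2.4}$$

The next estimate is classical. Its proof is recalled in the Appendix.

**Lemma 2.5:** *Let $f\in\mathcal F_L$. Every solution of (2.1) satisfies, for $t\ge t_0$,*

$$|z(t)|\le\min\big\{\sigma(J(t),t-t_0),\ e^{L(t-t_0)}J(t)\big\},\qquad J(t):=|z(t_0)|+\int_{t_0}^te^{L(s-t_0)}|u(s)|ds. \tag{2.5}$$

## 3. An Exact Small-Gain Condition for Globally Lipschitz Systems

**Theorem 3.1:** *Let $p:\Re^+\times\Re^+\to\Re^+$ be continuous, with $p(t,\cdot)$ subhomogeneous for each $t$. The following statements are equivalent.*

**(a)** $\displaystyle\int_0^\infty e^{Lt}p(t,e^{Lt})\,dt<+\infty$.

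**(b)** *For every $f\in\mathcal F_L$, every solution of (2.1) on $\Re^+$ with $|u(t)|\le p(t,|z(t)|)$ tends to zero.*

*Moreover, if (a) fails, there is a smooth planar $f\in\mathcal F_L$ such that $\dot z=f(z)+(0,p(t,|z|))'$ has a solution with $|z(t)|\to+\infty$.*

**Remark 3.2:**

**(a)** For a loop with linear gain and weight $\delta_1$, i.e., $p(t,s)=\delta_1(t)s$, the condition is $\int_0^\infty e^{2Lt}\delta_1(t)dt<+\infty$. The exponent is $2L$ because the vector field can expand the state at rate $L$ in one direction while contracting at rate $L$ in another.

**(b)** Taking $p$ proportional to $e^{-\lambda t}$ shows that all solutions of the cascade $\dot z=f(z)+x$, $\dot x=-\lambda x$ tend to zero for every $f\in\mathcal F_L$ if and only if $\lambda>L$.

**Corollary 3.3:** *Let $\delta\in K^+$. System (2.1) has the WISS property with weight $\delta$ for every $f\in\mathcal F_L$ if and only if*

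$$\int_0^\infty\frac{e^{Lt}}{\delta(t)}\,dt<+\infty. \tag{3.1}$$

*In that case all these systems have the UWISS property with weight $\delta$.*

All our negative results follow from the next proposition. It requires the perturbation to be large only on average, which is essential in Section 4.

**Proposition 3.4:** *Let $p_0,p_1,\dots$ be subhomogeneous functions with*

$$\sum_{j=0}^\infty e^jp_j(e^j)=+\infty. \tag{3.2}$$

*There exist a smooth planar $f\in\mathcal F_L$ and a smooth function $b:\Re\to(0,+\infty)$ with bounded derivative that have the following property. For each $c>0$ there is $z^0\in\Re^2$, depending only on $c$, such that $|z(t)|\to+\infty$ for every solution $z=(z_1,z_2)'$ of*

$$\dot z=f(z)+(0,w)',\qquad z(0)=z^0,$$

*for which $w\ge0$ and*

$$\int_{I_j}\big(w(t)+b(z_1(t))\big)dt\ge c\,p_j\Big(\min_{I_j}z_1\Big)\quad\text{whenever }\min_{I_j}z_1\ge2. \tag{3.3}$$

**Proof of Proposition 3.4:** Multiplying $f$, $b$ and $w$ by $L$ and rescaling time leaves the integral in (3.3) unchanged. We may therefore assume that $L=1$.

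The field will carry solutions to the right along the $z_1$-axis and contract them toward the axis at rate 1. A very small downward drift pushes every unforced solution across the axis, after which it returns to the origin. The input $w$ compensates this drift. The proof consists of four steps.

<u>Step 1:</u> We choose the speed $F$ along the axis and the drift $b$.

<u>Step 2:</u> We define $f$ and bound its Jacobian.

<u>Step 3:</u> We prove that the origin is GAS.

<u>Step 4:</u> We prove that the forced solution escapes.

Fix two smooth functions. The first, $\chi:\Re\to[0,1]$, satisfies $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[5,+\infty)$ and $0\le\chi'\le1/4$. The second, $\psi$, is odd and satisfies $\psi(s)=s$ on $[0,1/2]$, $\psi=1$ on $[2,+\infty)$ and $0\le\psi'\le1$.

<u>Step 1:</u>

We construct points $15=a_0<a_1<\dots$ and a smooth function $F\ge1$, with $F=1$ on $(-\infty,15]$. Let $\zeta$ denote the solution of $\dot\zeta=F(\zeta)$, $\zeta(0)=15$, and let $t_k$ be the time at which $\zeta=a_k$. Thus $t_0=0$.

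Suppose that $F$ has been defined up to $a_{k-1}$, so that $t_{k-1}$ is known. Put $s_k:=t_{k-1}+5$. By (3.2) there is an integer $j_k\ge1$ with

$$\sum_{j<j_k}e^jp_j(e^j)\ge k^3e^{s_k+1}. \tag{3.4}$$

Set

$$R_k:=e^{j_k}+1,\qquad\alpha_k:=a_{k-1}+5,\qquad a_k:=\alpha_k+2R_k+5.$$

For $-5\le s\le2R_k+5$, define $F(\alpha_k+s)$ by convolving the function $\max\{1,\min\{s,2R_k-s\}\}$ with a smooth even probability density supported in $[-1/2,1/2]$. On $[a_{k-1},a_k]$ we then have $1\le F\le R_k$ and $|F'|\le1$. Moreover, $F=1$ there outside the *fast zone* $[\alpha_k,\alpha_k+2R_k]$, and

$$s\le F(\alpha_k+s)\le1+s\quad\text{for }0\le s\le e^{j_k}. \tag{3.5}$$

Notice that $\zeta(s_k)=\alpha_k$. By the upper bound in (3.5), crossing the fast zone takes time at least $j_k$. Hence

$$t_k\ge t_{k-1}+10+j_k. \tag{3.6}$$

At time $s_k+1$ we have $\zeta-\alpha_k\ge1$. By the lower bound in (3.5), $\zeta-\alpha_k$ then grows at exponential rate at least 1 until it reaches $e^{j_k}$. Since $\zeta$ is increasing and $\zeta\ge15$, we obtain

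$$\zeta(t)\ge e^{t-s_k-1}\quad\text{for }0\le t\le j_k. \tag{3.7}$$

Next let $b_0:=2$ and $b_k:=ke^{-t_k}$ for $k\ge1$. By (3.6) this sequence decreases, and $b_k<1/2$ for $k\ge1$. Define $b=2$ on $(-\infty,15]$ and

$$b(z_1):=b_{k-1}+(b_k-b_{k-1})\chi(z_1-a_{k-1})\quad\text{on }[a_{k-1},a_k].$$

The function $b$ is smooth, positive and non-increasing, with $|b'|\le1/2$. It equals $b_k$ on $[\alpha_k,a_k]$, so $F'b'\equiv0$.

The integral of $e^sb(\zeta(s))$ over $[0,s_1]$ is at most $2e^5$. Over $[s_l,s_{l+1}]$ it is at most $b_le^{s_{l+1}}=le^5$. Since $t_{k+1}<s_{k+2}$, summation gives

$$\int_0^{t_{k+1}}e^sb(\zeta(s))ds\le e^5(k+2)^2,\qquad k\ge0. \tag{3.8}$$

<u>Step 2:</u>

For $z_1\le10$ define

$$f_1:=-\psi(z_1/2),\qquad f_2:=-\big(1-\chi(z_1-5)\big)\psi(z_2/2)-\chi(z_1-5). \tag{3.9}$$

For $z_1\ge10$ define

$$f_1:=F(z_1)\cos\vartheta(z),\qquad f_2:=-\psi\Big(\sqrt{z_2^2+b(z_1)^2}\Big). \tag{3.10}$$

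Here, with $r:=-z_2-2$ and $\kappa_k(z_1):=\chi(z_1-a_{k-1})\chi(a_k-z_1)$,

$$\frac{\vartheta(z)}{\pi}:=1-\chi(z_1-10)\big(1-\chi(r/2)\big)+\sum_{k\ge1}\kappa_k(z_1)\big(\chi(r/R_k)-\chi(r/2)\big).$$

The function $\kappa_k$ is supported in $[a_{k-1},a_k]$, equals 1 on the fast zone, and satisfies $|\kappa_k'|\le1/4$. For $z_1\in[a_{k-1},a_k]$ we thus have

$$\vartheta/\pi=(1-\kappa_k)\chi(r/2)+\kappa_k\chi(r/R_k).$$

Both (3.9) and (3.10) define smooth fields on the whole plane. The first equals $(-1,-1)'$ for $z_1\ge10$, and the second equals $(-1,-1)'$ for $z_1\le10$. Hence $f$ is smooth. It has the following properties.

**(P1)** If $z_1\ge15$ and $z_2\ge-2$, then $f_1=F(z_1)$.

**(P2)** If $z_1=a_k$ and $z_2\le-12$, then $f_1=-1$.

**(P3)** If $10\le z_1\le a_k$, $k\ge1$, and $z_2\le-2-5\max_{l\le k}R_l$, then $f_1\le-1$.

We show that the Jacobian has norm at most 1. For $z_1\le10$ it has at most three non-zero entries, each of modulus at most $1/2$, which suffices.

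Let $z_1\ge10$. Then $|\nabla f_2|^2\le(z_2^2+b^2b'^2)/(z_2^2+b^2)\le1$. Outside the fast zones we have $F=1$, $|\partial_1\vartheta|\le\pi/4$ and $|\partial_2\vartheta|\le\pi/8$, so $|\nabla f_1|<1$. In the $k$-th fast zone we have $\partial_1\vartheta=0$ and $F|\partial_2\vartheta|\le\pi/4$, so

$$|\nabla f_1|^2=F'^2\cos^2\vartheta+F^2(\partial_2\vartheta)^2\sin^2\vartheta\le1.$$

Finally, the two gradients are orthogonal. If $z_1\le15$ or $z_2\le-2$, then $\nabla f_2=0$. Otherwise (P1) shows that their inner product is a multiple of $F'b'=0$. The Jacobian therefore has norm at most 1, and $f$ is 1-Lipschitz.

<u>Step 3:</u>

The half-plane $z_1\le5$ is forward invariant, and in it $\dot z_i=-\psi(z_i/2)$ for $i=1,2$. In the strip $5\le z_1\le10$ we have $\dot z_1=-1$. Hence the origin is stable and attracts every unforced solution that reaches $z_1\le10$.

Suppose that an unforced solution satisfies $z_1(t)>10$ for all $t\ge0$. By (3.10),

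$$\dot z_2\le-\max\{\psi(|z_2|),\psi(b(z_1))\}. \tag{3.11}$$

*Case 1: $z_2$ becomes negative.* Then $z_2\to-\infty$ by (3.11). Once $z_2\le-12$, (P2) prevents the solution from crossing any line $z_1=a_k$ to the right. Thus $z_1$ is bounded. By (P3), eventually $\dot z_1\le-1$, a contradiction.

*Case 2: $z_2\ge0$ for all $t$.* Since $\dot z_2=-1$ while $z_1\le15$, the solution reaches $z_1>15$. By (P1), $z_1(t)=\zeta(t+\theta)$ for some constant $\theta$ and all large $t$. By (3.11), $z_2$ enters $[0,1/2]$ and then satisfies $\dot z_2\le-z_2$. So $z_2(t)\le Me^{-t}$ for some $M$.

For large $k$ and $t+\theta\in[t_k-1,t_k]$, we have $b(z_1(t))=b_k$ and therefore $\dot z_2\le-b_k$. Since $z_2$ stays non-negative,

$$ke^{-t_k}=b_k\le z_2(t_k-\theta-1)\le Me^{\theta+1}e^{-t_k}.$$

This is false for large $k$.

Both cases are impossible, so $f\in\mathcal F_1$.

<u>Step 4:</u>

Let $z^0:=(15,Y)'$, where

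$$Y:=1+\max_{k=0,1,\dots}\big(2e^5(k+2)^2-ck^3\big).$$

Suppose that $z_2$ has a first zero $T$, and let $k\ge0$ satisfy $t_k\le T<t_{k+1}$. On $[0,T]$ we have $z_1=\zeta$ by (P1). Since $\psi(s)\le s$ for $s\ge0$, we also have

$$\dot z_2\ge-z_2-2b(\zeta)+\big(w+b(\zeta)\big). \tag{3.12}$$

If $k\ge1$, then $T\ge j_k$ by (3.6). Using (3.3), then (3.7) with (2.4), and finally (3.4), we get

$$\int_0^Te^s\big(w+b(\zeta)\big)ds\ge c\sum_{j<j_k}e^jp_j(\zeta(j))\ge c\,e^{-s_k-1}\sum_{j<j_k}e^jp_j(e^j)\ge ck^3.$$

For $k=0$ the lower bound $ck^3$ is trivial. Multiplying (3.12) by $e^s$, integrating and using (3.8), we obtain

$$0=e^Tz_2(T)\ge Y+ck^3-2e^5(k+2)^2\ge1,$$

a contradiction. Thus $z_2>0$ for all time, and $z_1=\zeta\to+\infty$. The proof is complete. ◁

**Proof of Theorem 3.1:** Assume (a). Lemma 2.5 with $t_0=0$ and (2.4) give, almost everywhere,

$$\dot J\le e^{Lt}p(t,e^{Lt}J)\le e^{Lt}p(t,e^{Lt})(1+J).$$

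Hence $J$ is bounded, and $|z(t)|\le\sigma(\sup J,t)\to0$.

Suppose that (a) fails, and set $p_j(s):=\int_{I_j}p(t,s)dt$. Then

$$\int_{I_j}e^{Lt}p(t,e^{Lt})dt\le e^{j+1}p_j(e^{j+1})\le e^2\,e^jp_j(e^j),$$

so (3.2) holds. Apply Proposition 3.4 with $c=1$ and $w=p(t,|z|)$. A solution from $z^0$ exists on $\Re^+$, because the right-hand side is continuous and grows at most linearly in $z$. It satisfies (3.3) and therefore tends to infinity. ◁

**Proof of Corollary 3.3:** Suppose that the integral in (3.1) has a finite value $\Delta$. Then $J(t)\le|z(t_0)|+\Delta\sup_{[t_0,t]}\delta|u|$ in (2.5). Hence (2.2) holds with $\beta\equiv1$, $\sigma_1(s,t)=\sigma(2s,t)$ and $\gamma_1(s)=\sigma(2\Delta s,0)$.

If the integral diverges, Theorem 3.1 with $p(t,s)=1/\delta(t)$ gives an unbounded solution with $\delta|u|\equiv1$. This rules out (2.2). ◁

## 4. Application to Sampled-Data Control with Partial State Measurement

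Consider the plants of [5, Section 4]:

$$\dot z=f(t,d,z,x,u),\qquad z\in\Re^m, \tag{4.1a}$$

$$\dot x=Ax+Bv+Bg(t,d,z,u),\qquad x\in\Re^n,\ v\in\Re. \tag{4.1b}$$

Here $v$ is the control, $u$ is an external input, and the disturbance $d$ takes values in a compact set. The pair $(A,B)$ is controllable. The maps $f,g$ are continuous and locally Lipschitz in $(z,x)$.

Fix $A$, $B$ and a non-zero matrix $C$ with $n$ columns. The *relative degree* $\rho\in\{1,\dots,n\}$ is the least positive integer with $CA^{\rho-1}B\ne0$. If $z$ is driven by the whole of $x$, then $C=I$ and $\rho=1$. Fix also a subhomogeneous function $\gamma\not\equiv0$ with $\gamma(s)\le\Gamma s$ for some constant $\Gamma$. Such a function is $\Gamma$-Lipschitz and positive on $(0,+\infty)$.

We call a plant *admissible* if there exist $f_0\in\mathcal F_L$ and $K>0$ such that, for all values of the arguments,

**(B1)** $|f(t,d,z,x,u)-f_0(z)|\le K(|Cx|+|u|)$,

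**(B2)** $|g(t,d,z,u)|\le K(\gamma(|z|)+|u|)$.

These bounds do not depend on $t$, so we start the controller's clock at the initial time and call that time 0.

A *sampled-data controller* is any deterministic rule of the following kind. At each sampling time $\tau_i$, starting with $\tau_0=0$, it reads the full state $(z,x)$. From the readings so far, it selects the next sampling time $\tau_{i+1}>\tau_i$ and an arbitrary input $v$ on $[\tau_i,\tau_{i+1})$.

**Theorem 4.1:** *Let $N\in K^+$ be non-decreasing. The following statements are equivalent.*

**(a)** $\displaystyle\int_0^\infty\frac{e^{Lt}\gamma(e^{Lt})}{N(t)^\rho}\,dt<+\infty$.

**(b)** *There is a linear multirate feedback with zero order hold, using only samples of $x$, with the following properties. Its sampling and update times are fixed in advance, and $O(N(t))$ of them lie in $[0,t]$. For each admissible plant there is $\tilde\sigma\in KL$ such that all closed-loop solutions satisfy*

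$$|z(t)|+|x(t)|\le\tilde\sigma\Big(|z(0)|+|x(0)|+\int_0^te^{Ls}|u(s)|ds,\ t\Big). \tag{4.2}$$

**(c)** *For each admissible plant, with $u\equiv0$, there is $Q>0$ with the following property. For every initial state and every disturbance, $z$ is kept bounded by some piecewise constant $v$ that has at most $QN(t)$ jumps in $[0,t]$ for all $t$.*

**(d)** *For each admissible plant, with $u\equiv0$, there are $Q>0$ and a sampled-data controller such that, along every closed-loop solution, $z$ is bounded and at most $QN(t)$ sampling times lie in $[0,t]$ for all $t$.*

*If (a) fails, then for every $K>0$ a single admissible plant with that constant violates both (c) and (d). It has $m=2$ and is smooth, autonomous and globally Lipschitz in $(z,x)$.*

**Remark 4.2:**

**(a)** In statement (c), the control may depend on the plant, the initial state and the entire future disturbance. The lower bound thus covers event-triggered and predictive controllers with zero order hold. Statement (d) covers arbitrary hold devices. Estimate (4.2) gives a WISS estimate from $u$ for every weight that satisfies (3.1).

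**(b)** The result of [5] has three hypotheses:

* (A1), an ISS-type estimate for (4.1a) with gain $\gamma_1$ and no weight on $x$;
* (A2), a bound on $g$ with gain $\gamma_2$ from $z$;
* (A3), a small-gain condition, which holds in particular if $2\gamma_1(2\gamma_2(s)/R)\le s$ for some $R\ge1$ and all $s$.

Take $\gamma(s)=\min\{s,1\}$ and $N(t)=1+t$, so that statement (a) fails. The plant (4.9) below satisfies (A2) with $\gamma_2=K\gamma$. By Lemma 2.5, it satisfies (A1) with the weight $e^{2Lt}$ inserted on $x$. Its zero dynamics are linear near the origin, so $\sigma(s,0)$, and hence $\gamma_1(s)$, can be taken $O(s)$ as $s\to0$. Thus (A3) holds for large $R$. Nevertheless, no constant sampling rate keeps all solutions bounded.

The proof uses two lemmas on the linear subsystem. Both are proved in the Appendix.

**Lemma 4.3:** *There is $h^*\in(0,1]$ with the following property. Let $0=\tau_0<\tau_1<\dots\to+\infty$, where $h_i:=\tau_{i+1}-\tau_i\le h^*$ and the ratios $h_{i+1}/h_i$ and $h_i/h_{i+1}$ are bounded. Put $h(s):=h_i$ on $[\tau_i,\tau_{i+1})$. There is a feedback that is constant on each of the $n$ equal parts of $[\tau_i,\tau_{i+1})$, with values linear in $x(\tau_i)$, such that for each $\lambda\ge0$ the solutions of $\dot x=Ax+B(v+g(t))$ satisfy*

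$$|x(t)|\le Me^{-t}|x(0)|+M\int_{\max\{0,t-2\}}^t|g(s)|ds, \tag{4.3}$$

$$\int_0^te^{\lambda s}|Cx(s)|ds\le M|x(0)|+M\int_0^te^{\lambda s}h(s)^\rho|g(s)|ds. \tag{4.4}$$

*The constant $M$ is independent of $t$, $x(0)$ and the input $g$.*

**Lemma 4.4:** *There are $\bar h,c_0>0$ with the following property. For each compact interval $I$ of length $h\in(0,\bar h]$ there is a measurable $d_I:I\to[-1,1]$ such that*

$$\int_I|Cx(t)|dt\ge c_0h^{\rho+1}\min_I\omega \tag{4.5}$$

*for every constant $v$, every continuous $\omega\ge0$ and every solution of $\dot x=Ax+B(v+d_I\omega)$ on $I$.*

**Proof of Theorem 4.1:** Put $q_j:=e^j\gamma(e^j)$ and $N_j:=N(j/L)$. Subhomogeneity gives $e\le q_{j+1}/q_j\le e^2$. On $I_j$, the integrand in (a) lies between $q_jN_{j+1}^{-\rho}$ and $q_{j+1}N_j^{-\rho}$. Hence (a) is equivalent to

$$\sum_{j=0}^\infty q_jN_j^{-\rho}<+\infty. \tag{4.6}$$

Statement (b) clearly implies (c) and (d). Steps 1 and 2 show that (a) implies (b). Steps 3 and 4 show that (c) and (d) fail when (a) fails.

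<u>Step 1: The sampling times.</u>

Assume (4.6) and define

$$\eta_j:=\sum_{l=0}^\infty q_lN_l^{-\rho}e^{-|l-j|/2},\qquad\nu_j:=(q_j/\eta_j)^{1/\rho}.$$

Then $\sum\eta_j<+\infty$, $\eta_j\ge q_jN_j^{-\rho}$ and $e^{-1/2}\le\eta_{j+1}/\eta_j\le e^{1/2}$. Consequently

$$\nu_j\le N_j,\qquad e^{1/(2\rho)}\le\nu_{j+1}/\nu_j\le e^{5/(2\rho)}.$$

Choose $\mu$ with $\mu\nu_0\ge\max\{1,1/(Lh^*)\}$, and divide $I_j$ into $\lceil\mu\nu_j\rceil$ equal intervals. The resulting partition satisfies the hypotheses of Lemma 4.3, and we use the feedback of that lemma. Since $\nu_j$ grows at least geometrically, the number of updates up to the end of $I_j$ is $O(\nu_j)$. Thus $O(N(t))$ updates lie in $[0,t]$. Furthermore,

$$\int_0^\infty e^{Ls}h(s)^\rho\gamma(e^{Ls})ds\le\frac{e^2}{L(L\mu)^\rho}\sum_{j=0}^\infty\eta_j<+\infty. \tag{4.7}$$

<u>Step 2: The closed-loop estimate.</u>

Solutions exist for all time, because (B1) and (B2) give linear growth. Fix $T\ge0$ and let

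$$S:=|z(0)|+|x(0)|+\int_0^Te^{Ls}|u|ds,\qquad J(t):=|z(0)|+K\int_0^te^{Ls}\big(|Cx|+|u|\big)ds.$$

By (B1) and Lemma 2.5, $|z(t)|\le\min\{\sigma(J(t),t),e^{Lt}J(t)\}$. We combine this with (B2) and with (4.4) for $\lambda=L$. For a constant $M_1$ independent of $T$ and of the solution, we obtain

$$J(t)\le M_1S+M_1\int_0^te^{Ls}h(s)^\rho\gamma\big(e^{Ls}J(s)\big)ds,\qquad0\le t\le T. \tag{4.8}$$

Let $\varepsilon(\theta):=M_1\int_\theta^\infty e^{Ls}h(s)^\rho\gamma(e^{Ls})ds$. By (4.7), $\varepsilon(\theta)\to0$ as $\theta\to+\infty$. Take any $\theta$ with $\varepsilon(\theta)\le1/2$.

Since $\gamma(s)\le\Gamma s$, Gronwall's inequality bounds the right-hand side of (4.8) at time $\min\{\theta,T\}$ by $M_\theta S$, where $M_\theta:=M_1\exp(M_1\Gamma\theta e^{2L\theta})$. By (2.4) and the monotonicity of $J$, the remaining part of the integral contributes at most $\varepsilon(\theta)(1+J(T))$. Therefore

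$$J(T)\le2M_\theta S+2\varepsilon(\theta).$$

The infimum of the right-hand side over all such $\theta$ is a concave non-decreasing function of $S$ that tends to zero with $S$. It is thus bounded by some $\alpha\in K_\infty$. We conclude that $|z(t)|\le\sigma(\alpha(S),t)$ on $[0,T]$. Now (4.3) and (B2) give

$$|x(T)|\le Me^{-T}S+2MK\Gamma\,\sigma\big(\alpha(S),\max\{0,T-2\}\big)+MKe^{-L(T-2)}S.$$

This proves (4.2).

<u>Step 3: Failure of (c).</u>

Suppose that the series (4.6) diverges. The functions $p_j(s):=\gamma(s)N_{j+1}^{-\rho}$ then satisfy (3.2). Let $f_0$ and $b$ be given by Proposition 3.4.

Let $\tilde\gamma$ be the convolution of $s\mapsto\gamma(\max\{s,0\})$ with a smooth probability density supported in $[0,1]$. This function is smooth and globally Lipschitz. It satisfies $0\le\tilde\gamma(s)\le\gamma(|s|)$ for all $s$, and $\tilde\gamma(s)\ge\gamma(s-1)\ge\gamma(s)/2$ for $s\ge2$. For $K>0$ and $d\in[-1,1]$, consider

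$$\begin{aligned}\dot z&=f_0(z)+(0,w)',\qquad w:=\sqrt{K^2|Cx|^2+b(z_1)^2}-b(z_1),\\ \dot x&=Ax+Bv+KB\,d\,\tilde\gamma(z_1).\end{aligned} \tag{4.9}$$

We have $0\le w\le K|Cx|\le w+b(z_1)$. The plant is therefore admissible, and it has the stated regularity.

Let $Q>0$ be given. Choose $Q_1\ge2Q$ with $Q_1N_0\ge\max\{1,1/(L\bar h)\}$. Divide $I_j$ into $\ell_j:=\lceil Q_1N_{j+1}\rceil$ equal cells. Their length is at most $\bar h$, and $\ell_j\le2Q_1N_{j+1}$. On each cell $I$ put $d:=d_I$, as in Lemma 4.4. This disturbance does not depend on the control.

Let $v$ be piecewise constant with at most $QN(t)$ jumps in $[0,t]$ for all $t$. At least $\ell_j/2$ cells of $I_j$ have no jump in their interior. On each of them, Lemma 4.4 gives

$$\int_I|Cx|dt\ge c_0K(L\ell_j)^{-\rho-1}\min_I\tilde\gamma(z_1). \tag{4.10}$$

We sum over these cells. Whenever $\min_{I_j}z_1\ge2$, we obtain

$$\int_{I_j}\big(w+b(z_1)\big)dt\ge\frac{c_0K^2}{4L^{\rho+1}\ell_j^{\rho}}\,\gamma\Big(\min_{I_j}z_1\Big)\ge c\,p_j\Big(\min_{I_j}z_1\Big),\qquad c:=\frac{c_0K^2}{4L^{\rho+1}(2Q_1)^\rho}. \tag{4.11}$$

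This is (3.3), with $c$ independent of $v$. For the corresponding initial state $z^0$ and any $x(0)$, every such control therefore gives $|z(t)|\to+\infty$. Since $Q$ was arbitrary, (c) fails.

<u>Step 4: Failure of (d).</u>

Keep the plant and the cells of Step 3. Let a sampled-data controller respect the bound $QN(t)$, and start from $z(0)=z^0$. We define $d$ one cell at a time.

At the left endpoint of a cell $I$, the next sampling time is already determined. If it lies in the interior of $I$, put $d=0$ on $I$.

Otherwise, the control on $I$ is also determined. Let $(z^\pm,x^\pm)$ be the two continuations of the solution on $I$ with $d=\pm d_I$. The difference $x^+-x^-$ solves the equation of Lemma 4.4 with $v=0$ and $\omega=K\tilde\gamma(z_1^+)+K\tilde\gamma(z_1^-)$. Hence

$$\int_I|Cx^+|dt+\int_I|Cx^-|dt\ge c_0K(L\ell_j)^{-\rho-1}\Big(\min_I\tilde\gamma(z_1^+)+\min_I\tilde\gamma(z_1^-)\Big).$$

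At least one of the two continuations satisfies (4.10), and we select it.

Along the resulting solution, at least half of the cells of each $I_j$ have no sampling time in their interior. Thus (4.11) holds again, and $|z(t)|\to+\infty$. The proof is complete. ◁

**Remark 4.5:**

**(a)** In statements (c) and (d), $Q$ may depend on the plant but not on the initial state. For fixed $K$, the lower bound also holds with these roles exchanged. Take the point $z^0$ that Proposition 3.4 assigns to the constant 1. Given $Q$, compute $c$ from (4.11) and build the plant from the functions $cp_j$. No lower bound is claimed when $Q$ may depend on both the plant and the initial state.

**(b)** The dimension $m=2$ is the least possible. Let $m=1$ and $u\equiv0$, and divide $I_j$ into a sufficiently large multiple of $(j+1)^2$ equal intervals. Then $h^\rho$ is integrable. Inequality (2.3), inequality (4.4) with $\lambda=0$, and Gronwall's inequality show that $z$ is bounded. Only $O((1+t)^3)$ updates are used.

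**Example 4.6:** Consider a chain of integrators with zero dynamics $f_0\in\mathcal F_L$:

$$\dot z=f(z,x_1),\qquad\dot x_1=x_2,\ \dots,\ \dot x_n=v+g(d,z),$$

where $|f(z,x_1)-f_0(z)|\le K|x_1|$ and $|g(d,z)|\le K|z|$. Here $\rho=n$ and $\gamma(s)=s$. By Theorem 4.1 and its proof,

$$O\big((1+t)^\theta e^{2Lt/n}\big)$$

updates suffice for all such plants if and only if $\theta>1/n$. If instead $|g|\le K\min\{|z|,1\}$, the same statement holds with $L/n$ in place of $2L/n$. For $n=1$ the feedback is simply $v=-x(\tau_i)/h_i$. ◁

## 5. Conclusions

For GAS vector fields with global Lipschitz constant $L$, we have characterized the weights that always give the WISS property and the subhomogeneous perturbation bounds that always preserve convergence. For the plants of [5] with such zero dynamics and a subhomogeneous, linearly bounded coupling gain, one integral test decides how many samples and control updates global stabilization needs in the worst case. That number grows exponentially in time. Neither full state measurement nor, under zero order hold, advance knowledge of the disturbance improves on a linear time-triggered partial state feedback.

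## Appendix

**Proof of Lemma 2.5:** Fix $t$, and let $\bar z$ be the unforced solution with $\bar z(t)=z(t)$. It exists on $[t_0,t]$ because $f$ is globally Lipschitz. The function $E:=|z-\bar z|$ is absolutely continuous, with $\dot E\ge-LE-|u|$ almost everywhere. Multiplying by $e^{L(s-t_0)}$, integrating and using $E(t)=0$, we get

$$E(t_0)\le\int_{t_0}^te^{L(s-t_0)}|u(s)|ds.$$

Hence $|\bar z(t_0)|\le J(t)$. Both bounds in (2.5) now follow from the corresponding bounds for the unforced solution $\bar z$. ◁

**Proof of Lemma 4.3:** Let $e_1,\dots,e_n$ be the standard basis. For $0<h\le1$ put

$$T_h:=[B,\ hAB,\ \dots,\ h^{n-1}A^{n-1}B],\qquad A_h:=hT_h^{-1}AT_h.$$

Below, $M$ denotes constants that may change from line to line. We have $T_h^{-1}B=e_1$ and

$$|T_h|\le M,\qquad|CT_h|\le Mh^{\rho-1},\qquad T_h^{-1}T_{\tilde h}=\operatorname{diag}\big((\tilde h/h)^{l-1}\big)_{l=1}^n. \tag{A.1}$$

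Moreover, $A_he_l=e_{l+1}$ for $l<n$, and $A_he_n=O(h)$ by the Cayley-Hamilton theorem. Thus $A_h$ tends to the nilpotent shift $A_0$ as $h\to0$.

Let $W_h$ be the matrix whose $l$-th column is $\int_{(l-1)/n}^{l/n}e^{A_h(1-s)}e_1\,ds$. A vector in the kernel of $W_0$ defines a step function with $n$ pieces that is orthogonal on $[0,1]$ to all polynomials of degree less than $n$. This function has at most $n-1$ sign changes, so one such polynomial matches its sign. The function must therefore vanish. Hence $W_0$ is invertible, and $W_h^{-1}$ is bounded on some interval $[0,h^*]$ with $0<h^*\le1$.

On the $n$ parts of $[\tau_i,\tau_{i+1})$, let $v$ take as its successive values the components of

$$-h_i^{-1}W_{h_i}^{-1}e^{A_{h_i}}T_{h_i}^{-1}x(\tau_i).$$

The function $\xi(s):=T_{h_i}^{-1}x(\tau_i+h_is)$ satisfies $d\xi/ds=A_{h_i}\xi+h_ie_1(v+g)$. The control cancels the contribution of $\xi(0)$ to $\xi(1)$. For $t\in[\tau_i,\tau_{i+1}]$, variation of constants gives

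$$|T_{h_i}^{-1}x(t)|\le M|T_{h_i}^{-1}x(\tau_i)|+M\int_{\tau_i}^t|g|ds,\qquad|T_{h_i}^{-1}x(\tau_{i+1})|\le M\int_{\tau_i}^{\tau_{i+1}}|g|ds.$$

By (A.1) and the bounded ratios, $T_{h_i}^{-1}T_{h_{i-1}}$ is bounded. It follows that

$$|x(t)|+h_i^{1-\rho}|Cx(t)|\le M\int_{\tau_{i-1}}^t|g|ds,\qquad t\in[\tau_i,\tau_{i+1}],\ i\ge1. \tag{A.2}$$

For $i=0$ the same bound holds with $\tau_{-1}:=0$ and the extra term $M|x(0)|$. Since $h_i\le1$, this proves (4.3). Integrating the bound on $|Cx|$ gives

$$\int_0^te^{\lambda s}|Cx|ds\le M|x(0)|+M\sum_{\tau_i\le t}e^{\lambda\tau_{i+1}}h_i^\rho\int_{\tau_{i-1}}^{\min\{t,\tau_{i+1}\}}|g(s)|ds.$$

Almost every $s$ belongs to at most two of these intervals of integration. On each of them, $\tau_{i+1}\le s+2$ and $h_i\le Mh(s)$. This proves (4.4). ◁

**Proof of Lemma 4.4:** Choose a row $C_0$ of $C$ with $C_0A^{\rho-1}B\ne0$, and let $y:=C_0x$. Define the polynomials

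$$P(\lambda):=\det(\lambda\,\mathrm{Id}-A),\qquad P_0(\lambda):=C_0\operatorname{adj}(\lambda\,\mathrm{Id}-A)B.$$

For large $\lambda$ we have $P_0/P=\sum_{l\ge0}C_0A^lB\,\lambda^{-l-1}$. Hence $P_0$ has degree $n-\rho$ and leading coefficient $C_0A^{\rho-1}B$. With $D:=d/dt$, the state equation gives

$$P(D)y=P_0(D)(v+d_I\omega) \tag{A.3}$$

in the sense of distributions on the interior of $I$.

Fix a non-zero smooth function $\varphi$ with compact support in $(0,1)$ and zero integral. For $I=[a,a+h]$ put

$$\varphi_I(t):=\varphi\Big(\frac{t-a}{h}\Big),\qquad d_I:=\operatorname{sign}\big(P_0(-D)\varphi_I\big).$$

The function $P_0(-D)\varphi_I$ has zero integral. Testing (A.3) against $\varphi_I$ therefore eliminates the constant $v$ and gives

$$\int_Iy\,P(-D)\varphi_I\,dt=\int_I\omega\,|P_0(-D)\varphi_I|\,dt. \tag{A.4}$$

For $h\le1$ we have $|P(-D)\varphi_I|\le Mh^{-n}$ for a constant $M$, and

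$$\int_I|P_0(-D)\varphi_I|\,dt=h^{1-n+\rho}\Big(|C_0A^{\rho-1}B|\int_0^1|\varphi^{(n-\rho)}|ds+O(h)\Big).$$

The leading term is positive, because no derivative of a non-zero compactly supported function vanishes identically. For all sufficiently small $h$, (A.4) thus yields $\int_I|y|dt\ge c_0h^{\rho+1}\min_I\omega$, with $c_0>0$ independent of $I$. Since $|y|\le|Cx|$, this proves (4.5). ◁
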